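# Scheduling Coflows of Unknown Size in Multi-Core OCS Networks and Other Non-Convex Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A coflow finishes with its last flow, and the sizes of its flows are often unknown when it arrives. Existing guarantees for multi-core optical circuit switching (OCS) networks assume exact sizes. General guarantees for unknown sizes assume a convex set of feasible rates, which reconfiguration delay rules out.

This paper studies online minimization of total weighted coflow completion time (CCT) in heterogeneous multi-core OCS networks. The scheduler knows the ports of each arrived flow and an arbitrary estimate of its size, and it may interrupt circuits. We give a deterministic polynomial-time algorithm with competitive ratio $O(1+\log\min\{g,\eta\})$. Here $g$ is the largest number of flows in a coflow, and $\eta$ is the largest distortion of the estimates within a coflow. On networks with sufficiently many cores, this order is optimal for deterministic algorithms, and randomization saves at most a doubly logarithmic factor. The algorithm treats flows as voters and timetables as candidates, and this principle needs no convexity. With unrestricted computation, it gives ratio $O(1+\log g)$ in every scheduling environment whose timetables remain valid for smaller jobs and can be run consecutively, given integer sizes and a known lower bound on completion times. For ordinary weighted completion time, this ratio is constant.

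## I. Introduction

A stage of a data-parallel job cannot end while any of its transfers is pending. The coflow abstraction [4] therefore measures a group of flows by the time at which the last one completes. The endpoints of these flows are fixed by task placement, but their sizes may depend on data that the job has yet to produce [5].

Multi-core OCS networks serve coflows through parallel optical switches of different rates. On each core, a port takes part in one circuit at a time, and each new circuit costs a delay $\delta$. Wang et al. [1] gave an approximation algorithm for this setting, and later work improved the guarantee [2], [3]. These algorithms need the exact demands. The concluding problem of [1] asks for competitive online scheduling under incomplete demand information, with reconfiguration costs taken into account.

Under electrical packet switching (EPS), unknown sizes are handled by proportional fairness, which gives every flow a share of the bandwidth [7], [8]. This approach relies on convexity: any average of feasible rate vectors must be feasible. Circuits violate that assumption. A flow that holds a circuit for less than $\delta$ sends nothing, and a fast core given to a tiny flow is lost for a whole reconfiguration.

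We replace fair sharing by an election. The candidates are the timetables of a given length, and a flow prefers a timetable that reserves more data for it. This preference is known even when the size of the flow is not. Results in social choice [18]–[20] provide a constant number of candidates such that no challenger is preferred to all of them by a majority. The unknown optimal schedule is one such challenger, so running the elected timetables must make progress comparable to it. This leads to the following results.

- **Multi-core OCS networks.** With interruptible circuits, a deterministic polynomial-time algorithm is $O(1+\log\min\{g,\eta\})$-competitive without knowing $g$ or $\eta$ (Theorem 3). Its ratio is independent of the number of cores, their rates, the delay, the weights, and the number of coflows. It allows online arrivals and works with or without circuit reuse. A variant handles unsplittable flows without reuse (Theorem 5).
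- **Lower bounds.** On suitable networks with at most $K$ cores, every deterministic algorithm has ratio $\Omega(\log\min\{g,\eta,K\})$, even for one coflow (Theorem 1). Randomization saves at most a doubly logarithmic factor (Theorem 2). For one splittable coflow, the dependence on $K$ is also tight (Theorem 4).
- **General environments.** If timetables remain valid for smaller jobs and can be run consecutively, the ratio $O(1+\log g)$ is achievable without convexity (Theorem 6). This result assumes integer sizes and a known lower bound on completion times, and it places no bound on computation. It covers setup times, indivisible resources, and loss of all progress upon interruption.

Section II reviews related work. Section III states the model and proves the lower bounds. Section IV presents the algorithm and its guarantees, and Section V concludes. The paper is theoretical and contains no experiments.

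## II. Related Work

We group earlier results by the network model and by the information available to the scheduler.

### A. EPS Networks

For known sizes on one core, Rohwedder and Schnaars [10] give a $3.415$-approximation. Aalo [5] schedules coflows of unknown size heuristically, and Bhimaraju et al. [6] prove a competitive ratio linear in $g$.

Im et al. [8] show that proportional fairness is constant-competitive for weighted completion time whenever the feasible rates form a packing polytope; see [9] for recent refinements. The closest work to ours is by Lindermayr et al. [7], who extend this to groups of jobs with ratio $O(\log g)$. We borrow their device of dividing the weight of a group among its unfinished members, together with the resulting harmonic sum. A related two-level sharing rule appears in [15].

### B. OCS Networks

Sunflow [11] approximates the completion time of one known coflow on one core. For multiple cores, the ratio in [1] grows with the number of coflows, and the ratio in [2] is $O(K)$. Chen [3] obtains constant offline ratios for unsplittable flows without circuit reuse. We know of no earlier competitive guarantee for multi-core OCS networks with unknown sizes.

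### C. Unknown Sizes with Restarts or Setup Times

Shmoys et al. [12] prove a deterministic $\Theta(\log m)$ bound for makespan on $m$ related machines. Our hard instances adapt their tiers of speeds to flows that may use many cores at once. Kawase et al. [13] study makespan on identical machines with setup times. Jäger et al. [14] give constant ratios with restarts for weighted jobs on one machine and for unweighted jobs on identical machines. Our measure of estimation error is a per-coflow version of the distortion in [16].

### D. Committee Selection

Condorcet winning sets were introduced by Elkind et al. [17]. The minimax argument we use is due to Cheng et al. [18], and its rounding through quantiles is due to Jiang et al. [19]. Charikar et al. [20] show that six candidates always suffice. To our knowledge, these ideas have not previously been applied to scheduling with unknown sizes. We also use geometric time horizons as in [21] and a slot rounding in the style of [22].

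## III. System Model and Problem Formulation

Table I lists the main notation.

**Table I: Mathematical Notation**

| Notation | Definition |
|---|---|
| $N$, $K$ | Number of ingress/egress ports, number of cores |
| $r^k$, $R$, $\delta$ | Rate of core $k$, total rate, reconfiguration delay |
| $\mathcal F_m$, $w_m$, $a_m$ | Flows, weight, and release time of coflow $C_m$ |
| $d_e$, $\hat d_e$, $\ell_e$ | Size, estimate, and class of flow $e$ |
| $g$, $\eta$ | Width and distortion |
| $T_m$, $T_m^*$ | Online and offline CCT of $C_m$ |
| $H_g$ | Harmonic number $1+1/2+\dots+1/g$ |

### A. Network Architecture

As in [1], $N$ ingress ports and $N$ egress ports are attached to each of $K$ non-blocking cores. The per-port rates are $r^1\ge\dots\ge r^K>0$, and $R=\sum_k r^k$.

### B. Traffic Abstraction

Coflow $C_m$ has a weight $w_m>0$, a release time $a_m\ge0$, and a nonempty set $\mathcal F_m$ of flows with distinct ingress–egress pairs. Each flow $e$ has a size $d_e$ and an estimate $\hat d_e$, both positive integers. The *width* and the *distortion* are

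$$
g=\max_m|\mathcal F_m|\le N^2,\qquad 
\eta=\max_m\ \max_{e,f\in\mathcal F_m}\frac{d_e/\hat d_e}{d_f/\hat d_f}.
$$

An error factor common to all flows of a coflow does not affect $\eta$. If no estimates exist, we set $\hat d_e=1$, and $\eta$ becomes the largest size ratio within a coflow.

The *class* of $e$ is $\ell_e=\lfloor\log_2(d_e/\hat d_e)\rfloor$. A coflow contains at most $1+\lceil\log_2\eta\rceil$ distinct classes.

### C. Reconfiguration Mechanism

A circuit occupies one ingress and one egress port of a core $k$. It sends nothing during its first $\delta>0$ time units and then sends at rate $r^k$ until it is torn down. Other circuits are unaffected, which is the not-all-stop model. A flow may be split over several circuits and cores.

Each circuit serves one *channel*. Without circuit reuse, as in [1], every flow is its own channel. With reuse, all flows of an ingress–egress pair form one channel. Either convention is allowed unless stated otherwise.

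Unlike [1], we allow a circuit to be torn down before its flow completes. Without interruption, no constant ratio is possible even for single-flow coflows on one port pair [14, Proposition 2.1]. Offline schedules have the same freedom, so our benchmark is at least as strong as the optimum of [1].

### D. Problem Definition

At time $a_m$, the scheduler learns $w_m$ and the ports and estimates of the flows in $\mathcal F_m$. It learns $d_e$ only when $e$ completes. The objective is $\sum_m w_mT_m$, where $T_m$ is the time, measured from zero, at which the last flow of $C_m$ completes.

An algorithm is $\alpha$-competitive if its expected objective is at most $\alpha\sum_m w_mT_m^*$ for every offline schedule with completion times $T_m^*$. Every offline schedule satisfies $T_m^*\ge\max\{a_m,\delta\}$.

### E. Hardness Analysis

Both lower bounds use one coflow, released at time zero, with all estimates equal to $1$. Its flows share an ingress port and have distinct egress ports, so reuse is irrelevant.

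Call the interval $[(s+1)\delta,(s+2)\delta)$ *step* $s$, for $s\ge0$. No data moves before step $0$. A circuit that transmits in a step must have been initiated before that step began. Hence, at the start of a step, each core is committed to at most one flow. The *offer* to a flow is $\delta$ times the total rate of the cores committed to it. It is determined by the earlier history and bounds the data that the flow can send in the step.

**Theorem 1.** *For every $L\ge2$, there is a network with $2^L-1$ cores on which every deterministic algorithm has ratio at least $L/8$. One coflow with $g=N=2^{L+1}$ and $\eta\le4^{L-1}$ suffices.*

*Proof.* For $s=0,\dots,L-1$, tier $s$ consists of $k_s=2^{L-1-s}$ cores of rate $4^s/\delta$. At the start of step $s$, the adversary holds a set $S_s$ of $4k_s$ flows whose sizes are undecided. Each has sent at most $2(4^s-1)/3$ data. Initially, $S_0$ contains all flows.

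Let $s\le L-2$. The tiers above $s$ contain fewer than $k_s$ cores. The other tiers offer a total of

$$
\sum_{j\le s}k_j4^j<2k_s4^s .
$$

Thus fewer than $2k_s$ flows have an offer of at least $2\cdot4^s$. The adversary lets $S_{s+1}$ consist of $2k_s=4k_{s+1}$ flows of $S_s$ with smaller offers. It gives the other flows of $S_s$ size $4^s$, which is consistent with the history. The invariant is preserved because $2(4^s-1)/3+2\cdot4^s=2(4^{s+1}-1)/3$.

The flows of $S_{L-1}$ receive size $4^{L-1}$ and are unfinished at time $L\delta$. Offline, each core of tier $s$ serves at most four flows of size $4^s$, taking $2\delta$ for each. The offline CCT is therefore at most $8\delta$. ∎

**Theorem 2.** *For every $L\ge2$ and $g=(24L)^{L-1}$, there is a network with at most $2g$ cores on which every randomized algorithm has ratio at least $L/16=\Omega(\log g/\log\log g)$. One coflow of width $g$ and distortion at most $g^2$ suffices.*

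*Proof.* Let $B=24L$ and $A=B^2$. Tier $s$ has $k_s=B^{L-1-s}$ cores of rate $A^s/\delta$. Each of the $g=k_0$ flows independently draws $j_e\in\{0,\dots,L-1\}$ with $\Pr[j_e\ge s]=B^{-s}$ and has size $A^{j_e}$.

The number $n_s$ of flows with $j_e=s$ has mean and variance at most $k_s$. Serving these flows on tier $s$ gives an expected offline CCT of at most

$$
2\delta\,\mathbb E\max_s\lceil n_s/k_s\rceil\le2\delta\Big(2+\sum_s k_s^{-1/2}\Big)\le8\delta .
$$

Fix a deterministic algorithm. Call a flow *heavy* in step $s\le L-2$ if its offer is at least $A^{s+1}/2$. The tiers above $s$ have at most $2k_s/B$ cores, and the other tiers offer at most $2k_sA^s$ in total. Hence at most $2k_s/B+4k_s/A\le3k_s/B$ flows are heavy in step $s$.

A flow that is not heavy before step $s$ has sent less than $A^s$ data by its start. Let $E_{e,s}$ be the event that $e$ is first heavy in step $s$. With the other sizes fixed, this event has the same outcome for all values $j_e\ge s$. Therefore

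$$
\sum_e\Pr[E_{e,s},\,j_e=L-1]=\frac1{k_s}\sum_e\Pr[E_{e,s},\,j_e\ge s]\le\frac3B .
$$

Summing over $s$, the probability that some flow with $j_e=L-1$ is heavy in a step $s\le L-2$ is at most $1/8$. A flow with $j_e=L-1$ exists with probability $1-(1-1/g)^g>5/8$. With probability at least $1/2$, such a flow is therefore unfinished at time $L\delta$. The expected online CCT is at least $L\delta/2$, and Yao's principle gives the claim. ∎

## IV. Online Multi-Core Coflow Scheduling

We first derive a relaxation that describes what any offline schedule can finish by a given time. We then present the algorithm and analyze it.

### A. Derivation of the Relaxation

A *ballot* consists of a set $E$ of $n$ released flows, a partition of $E$ into *blocks* $v$ with weights $\mu_v>0$, and a horizon $\theta\ge\delta$. Write $\mu=\sum_v\mu_v$ and $\ell_v=\min_{e\in v}\ell_e$. A block is *early* in an offline schedule if that schedule completes all its flows by time $\theta$.

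Define a slot size $\sigma$ and a slot count $q$ by

$$
(\sigma,q)=\begin{cases}(\delta,\ \lfloor\theta/\delta\rfloor), & \theta<10n\delta,\\ (\theta/(4n),\ 5n), & \text{otherwise.}\end{cases}
$$

In both cases, $q\le10n$ and $q(\delta+2\sigma)\le3\theta$.

The *levels* are $-\infty$ and the integers $b$ with $\lfloor-\log_2\max_{e\in E}\hat d_e\rfloor\le b\le\log_2(\theta R)$. For $\lambda\in\{1,2\}$, let $Z_\lambda$ be the set of vectors $z\ge0$ for which there are $y,u\ge0$ satisfying

$$
\begin{aligned}
\textstyle\sum_b z_{v,b}&=1 &&\text{for every block } v, &&(1)\\
\textstyle\sum_k y_{e,b,k}&=z_{v,b} &&\text{for } e\in v \text{ and finite } b, &&(2)\\
\textstyle\sum_b y_{e,b,k}&\le u_{c,k} &&\text{for every channel } c,\ e\in c,\text{ and } k, &&(3)\\
\textstyle\sum_{e\in c}\sum_b 2^b\hat d_e\,y_{e,b,k}&\le\sigma r^k u_{c,k} &&\text{for every } c \text{ and } k, &&(4)\\
\textstyle\sum_{c\text{ at }p}u_{c,k}&\le\lambda q &&\text{for every port } p \text{ and every } k. &&(5)
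\end{aligned}
$$

Channels are restricted to $E$, and $y$ is defined only for finite levels. Thus $z_v$ is a distribution over levels, and $u_{c,k}$ counts the slots of channel $c$ on core $k$. Each $Z_\lambda$ is a nonempty polytope that does not depend on the true sizes.

**Lemma 1 (Relaxation).** *Fix an offline schedule. Let $z^*$ put each early block $v$ at level $\ell_v$ and every other block at level $-\infty$. Then $z^*\in Z_1$.*

*Proof.* A flow of an early block has $1\le d_e\le\theta R$, so $\ell_v$ is a level. Let $\tau_{c,k}$ be the time for which core $k$ transmits data of channel $c$ during $[0,\theta]$. Set $u_{c,k}=\lceil\tau_{c,k}/\sigma\rceil$.

If $\theta<10n\delta$, a channel with $\tau_{c,k}>0$ occupies its ports on core $k$ for at least $\tau_{c,k}+\delta\ge\delta u_{c,k}$ time. This gives (5), since the $u_{c,k}$ are integers. Otherwise, the left side of (5) is at most $\theta/\sigma+n=q$.

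For $e$ in an early block $v$, let $y_{e,\ell_v,k}$ be the fraction of $e$ sent through core $k$. Set the other entries of $y$ to zero. Then (1) and (2) hold. Constraint (3) holds because a positive fraction implies $u_{c,k}\ge1$. Constraint (4) follows from $2^{\ell_v}\hat d_e\le d_e$ and $\tau_{c,k}\le\sigma u_{c,k}$. ∎

### B. Online Algorithm

#### 1) Algorithm Framework

For $\gamma\ge1$, a *$\gamma$-planner* receives a ballot but not the true sizes. It returns a level $b_v$ for each block and a timetable of length at most $\gamma\theta$, with two properties.

- **(P1)** The timetable completes every flow $e\in v$ with $\ell_e\le b_v$.
- **(P2)** For every offline schedule, the early blocks with $\ell_v>b_v$ have total weight at most $\mu/2$.

A block is *hit* if $\ell_v\le b_v$. By (P1), the scheduler knows which blocks were hit once the timetable has run, since completed flows reveal their classes.

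Algorithm 1 works in rounds. A coflow is *active* in a round if it is released and unfinished when the round starts. Each round holds one ballot in which flows vote and one in which coflows vote. The first controls the dependence on $g$, and the second controls the dependence on $\eta$.

**Algorithm 1: Online Coflow Scheduling**

1. Set $\theta\leftarrow\delta$ and wait until time $\delta$.
2. Wait until some released coflow is unfinished. Let $W$ be the total active weight, and let $U_m$ be the unfinished flows of each active $C_m$.
3. *Flow ballot:* call the planner with a block $\{e\}$ of weight $w_m/|U_m|$ for every $e\in U_m$.
4. *Coflow ballot:* call the planner with a block $U_m$ of weight $w_m$ for every active $C_m$.
5. Run the two timetables consecutively, idling as needed so that the round lasts exactly $2\gamma\theta$.
6. If the hit weight in either ballot is less than $W/4$, the round *fails* and $\theta\leftarrow2\theta$. Otherwise it *succeeds*. Return to Line 2.

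#### 2) Algorithm Design

The OCS planner has three phases.

**Level selection.** Define the bilinear function

$$
G(z',z)=\sum_v\mu_v\sum_{b'>b}z'_{v,b'}\,z_{v,b}.
$$

Compute $z\in Z_2$ minimizing $\max_{z'\in Z_1}G(z',z)$, together with its witnesses $y$ and $u$. Dualizing the inner maximum turns this into one linear program of polynomial size. Let $b_v$ be the largest level with $\sum_{b\ge b_v}z_{v,b}\ge1/2$. For $e\in v$, set $x_e=2^{b_v}\hat d_e$, where $2^{-\infty}=0$.

**Cross-core assignment.** Set $P_{c,0}=0$ and $P_{c,k}=\lfloor4\sum_{j\le k}u_{c,j}\rfloor$. Channel $c$ issues $P_{c,k}-P_{c,k-1}$ *requests* of rank $k$.

**Circuit scheduling.** Every core runs $16q$ consecutive slots of length $\delta+2\sigma$. Process the requests in nondecreasing order of rank. A request of rank $k$ takes a slot on one of the cores $1,\dots,k$ in which both of its ports are free. Divide the capacity obtained by each channel so that each of its flows $e$ is allotted $2x_e$ data.

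### C. Analysis of Performance Guarantees

#### 1) Selection-Phase Majority Bound

**Lemma 2.** *The selected levels satisfy (P2).*

*Proof.* Fix $z'\in Z_1$ with witnesses $y'$ and $u'$. Let $Q_v$ be the quantile function of $z'_v$. Let $z''_v$ be the distribution of $Q_v(\xi)$ for $\xi$ uniform on $(1/2,1)$, so that $z''_{v,b}\le2z'_{v,b}$. Multiply $y'_{e,b,k}$ by $z''_{v,b}/z'_{v,b}$, with $0/0=0$, and double $u'$. This shows that $z''\in Z_2$.

For an independent $\xi'$ uniform on $(0,1)$,

$$
G(z',z'')=\sum_v\mu_v\Pr[Q_v(\xi')>Q_v(\xi)]\le\mu\Pr[\xi'>\xi]=\mu/4 .
$$

By the minimax theorem, the computed $z$ satisfies $G(z',z)\le\mu/4$ for every $z'\in Z_1$.

Take $z'=z^*$ from Lemma 1. If $v$ is early and $\ell_v>b_v$, the definition of $b_v$ gives $\sum_{b<\ell_v}z_{v,b}>1/2$. Such a block contributes more than $\mu_v/2$ to $G(z^*,z)$. These blocks therefore weigh at most $\mu/2$. ∎

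#### 2) Scheduling-Phase Length Bound

**Lemma 3.** *The timetable is feasible, has length at most $48\theta$, and satisfies (P1).*

*Proof.* By (5), at most $8qk$ requests of rank at most $k$ involve any one port. When a request of rank $k$ is processed, fewer than $16qk$ of the $16qk$ slots on cores $1,\dots,k$ are blocked at one of its two ports. Every request is therefore placed. The length is $16q(\delta+2\sigma)\le48\theta$.

Fix a channel $c$. Let $X=\sum_{e\in c}x_e$, $\nu_k=\min\{\sigma r^k,X\}$, and $\nu_{K+1}=0$. The sequence $\nu_k$ is nonincreasing. For $e\in v$ with $b_v$ finite, put $\bar y_{e,k}=\sum_{b\ge b_v}y_{e,b,k}$. For other flows, put $\bar y_{e,k}=0$.

By (2), $\sum_k\bar y_{e,k}\ge1/2$ whenever $x_e>0$. By (3) and (4), $\sum_{e\in c}x_e\bar y_{e,k}\le u_{c,k}\nu_k$. Summing over $k$ gives $\sum_k u_{c,k}\nu_k\ge X/2$. Summation by parts now yields

$$
\sum_k(P_{c,k}-P_{c,k-1})\nu_k=\sum_kP_{c,k}(\nu_k-\nu_{k+1})\ge4\sum_ku_{c,k}\nu_k-\nu_1\ge X .
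$$

A request of rank $k$ obtains capacity at least $2\sigma r^k\ge2\nu_k$. The channel thus obtains at least $2X$, as the allotment requires. Finally, $\ell_e\le b_v$ implies $d_e<2^{b_v+1}\hat d_e=2x_e$, so $e$ completes. ∎

#### 3) From Planners to Competitive Ratios

The next lemma uses only (P1), (P2), and $T_m^*\ge\max\{a_m,\delta\}$.

**Lemma 4.** *Suppose every coflow has at most $h$ distinct classes, and let $\kappa=\min\{H_g,h\}$. With any $\gamma$-planner, Algorithm 1 is $(1+32\gamma+64\gamma\kappa)$-competitive.*

*Proof.* Fix an offline schedule and write $\mathrm{OPT}=\sum_mw_mT_m^*$. Let $\theta_t$ and $W_t$ be the horizon and active weight in round $t$. Let $V_t$ be the weight of all coflows unfinished at its start, including unreleased ones. Round $t$ starts no earlier than time $\theta_t$. This holds initially and survives each doubling, because a round lasts at least its horizon.

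*Failed rounds.* Let $Y_t$ be the weight of the active coflows with $T_m^*>\theta_t$. In each ballot, the early blocks weigh at least $W_t-Y_t$. By (P2), the hit weight is at least $W_t/2-Y_t$. Hence

$$
\text{round } t \text{ fails}\quad\Longrightarrow\quad Y_t>W_t/4. \tag{6}
$$

Unreleased coflows also have $T_m^*>\theta_t$. A failed round therefore satisfies $V_t\le4\sum_{m:\,T_m^*>\theta_t}w_m$. The failed rounds have horizons $\delta,2\delta,4\delta,\dots$, so

$$
\sum_{t\text{ failed}}\theta_tV_t\le4\sum_mw_m(2T_m^*-\delta)\le8\,\mathrm{OPT}-\delta\sum_mw_m. \tag{7}
$$

Only finitely many rounds fail, and every successful round completes a flow. Each $C_m$ thus finishes in some round $t(m)$. The horizon $\theta_{t(m)}$ equals $\delta$ plus the horizons of the earlier failed rounds. By (7),

$$
\sum_mw_m\theta_{t(m)}\le\delta\sum_mw_m+\sum_{t\text{ failed}}\theta_tV_t\le8\,\mathrm{OPT}. \tag{8}
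$$

*Successful rounds.* We define a progress measure $\pi_{m,t}\ge0$, equal to zero when $C_m$ is inactive, with $\sum_t\pi_{m,t}\le\kappa$.

- If $\kappa=H_g$, let $\pi_{m,t}$ be the fraction of $U_m$ hit in the flow ballot. If $i$ of $j$ flows are hit, at most $j-i$ remain, and $i/j\le H_j-H_{j-i}$. These bounds telescope to at most $H_g$.
- Otherwise, let $\pi_{m,t}$ indicate whether $U_m$ is hit in the coflow ballot. Each hit completes the entire smallest class of $U_m$, so there are at most $h$ hits.

In either case, a successful round satisfies

$$
W_t\le4\sum_mw_m\pi_{m,t}. \tag{9}
$$

Horizons never decrease. Combining (8) and (9) gives

$$
\sum_{t\text{ successful}}\theta_tW_t\le4\kappa\sum_mw_m\theta_{t(m)}\le32\kappa\,\mathrm{OPT}. \tag{10}
$$

*Total cost.* After time $\max\{a_m,\delta\}$, coflow $C_m$ waits for at most one round to end. It is then active in consecutive rounds until it finishes. Thus

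$$
T_m\le T_m^*+2\gamma\theta_{t(m)}+2\gamma\sum_{t:\,C_m\text{ active}}\theta_t .
$$

Multiply by $w_m$ and sum. Using $W_t\le V_t$ with (7), (8), and (10), we obtain

$$
\sum_mw_mT_m\le\mathrm{OPT}+16\gamma\,\mathrm{OPT}+2\gamma(8+32\kappa)\,\mathrm{OPT}.\qquad∎
$$

#### 4) Deterministic Competitive Ratio (Algorithm 1)

**Theorem 3.** *In the model of Section III, with or without circuit reuse, Algorithm 1 runs in polynomial time and is $(1537+3072\kappa)$-competitive, where $\kappa=\min\{H_g,\,1+\lceil\log_2\eta\rceil\}$.*

*Proof.* Lemmas 2 and 3 give a $48$-planner, so Lemma 4 gives the ratio. There is at most one successful round per flow. Apply (6) to the offline schedule that sends all flows one at a time after the last release. This shows that the number of failed rounds, and the bit length of $\theta$, are polynomial in the input length. Each planner call has polynomially many levels, slots, and requests. ∎

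All circuits of a core are reconfigured together at slot boundaries. The same schedule and guarantee therefore apply under all-stop reconfiguration. Theorems 1 and 3 give the following characterization.

**Corollary 1.** *In the worst case over networks, the optimal deterministic ratio for width at most $g$ and distortion at most $\eta$ is $\Theta(1+\log\min\{g,\eta\})$. With no size information and $N\ge2$ ports, it is $\Theta(\log N)$.*

The same execution also controls tail CCT.

**Corollary 2.** *Let all coflows be released at time zero, with total weight $W_0$, and let $0<\varepsilon<1$. Suppose some offline schedule has at most $\varepsilon W_0/4$ weight unfinished at time $t^*$. Then Algorithm 1 has at most $\varepsilon W_0$ weight unfinished by time $O(\kappa\log(2/\varepsilon))\,t^*$.*

*Proof.* Note that $t^*\ge\delta$, and consider the rounds with $W_t>\varepsilon W_0$. By (6), none of them fails when $\theta_t\ge t^*$. Their horizons are therefore below $2t^*$, and the failed horizons sum to less than $2t^*$. Starting from active weight $W'$, the total remaining weighted progress is at most $\kappa W'$. By (9), at most $8\kappa$ successful rounds can then start with active weight above $W'/2$. Applying this $\lceil\log_2(1/\varepsilon)\rceil$ times proves the claim. ∎

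#### 5) Refined Ratio for a Single Coflow

The *load* of a port on a core is the total setup and transmission time of its flows there. We use the following bound [1, Lemma 3]. If one core starts a waiting flow whenever both of its ports are idle, it finishes within twice the largest port load. This greedy rule does not need the sizes.

**Theorem 4.** *For one splittable coflow released at time zero, there is a deterministic $(32\lceil\log_2K\rceil+16)$-competitive algorithm under not-all-stop reconfiguration. The optimal deterministic ratio for this case, over networks with at most $K$ cores, is $\Theta(1+\log\min\{g,\eta,K\})$.*

*Proof.* We make attempts with $\theta=\delta,2\delta,4\delta,\dots$ and $q=\lfloor\theta/\delta\rfloor$. Let $\Delta$ denote the current largest number of unfinished flows at a port. While $q<\Delta\le qK$, an attempt performs the following *halving step*, at most $\lceil\log_2K\rceil$ times.

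Partition the unfinished flows into $\Delta$ matchings by König's theorem. Take $4q$ slots of length $2\delta$ on each core, and give a slot on core $k$ the value $\delta r^k$. Deal the slots one at a time to a matching of currently least total value. Then run every matching in its slots, which takes at most $8\theta$ time.

The attempt ends by operating all cores in lockstep, as one core of rate $R$, under the greedy rule for $4\theta$ time.

Suppose that $\theta\ge T^*$, the CCT of an offline schedule. The counting in Lemma 1 with $\sigma=\delta$ gives integers $u_{e,k}\ge0$ with $d_e\le\sum_ku_{e,k}\delta r^k$. They sum to at most $q$ at every port of every core. In particular, $\Delta\le qK$.

In a halving step, let $x>0$ be the least final value of a matching. All flows of size at most $x$ complete. Each matching had value at most $x$ before its last slot, so

$$
4q\sum_k\min\{\delta r^k,x\}\le2x\Delta .
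$$

A flow with $d_e>x$ has $\sum_ku_{e,k}\min\{\delta r^k,x\}\ge x$. At most $\Delta/2$ such flows can share a port. The halving steps therefore reach $\Delta\le q$.

In lockstep operation, each port then has at most $q\delta\le\theta$ setup time and at most $\theta$ transmission time. The greedy rule finishes within $4\theta$. The horizons up to the first one that is at least $T^*$ sum to less than $4T^*$, which gives the ratio. The second statement follows with Theorems 1 and 3. ∎

If $\delta=0$, lockstep operation alone is $2$-competitive for one coflow. The logarithmic loss in Theorem 1 is thus caused by reconfiguration, however small the delay is.

#### 6) Deterministic Competitive Ratio (Non-Splitting Variant)

Suppose now that every flow must be delivered through a single circuit, both online and offline. Circuits are not reused, and an interrupted flow starts again from the beginning.

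We use Chen's rounding theorem [3, Theorem 3.3]. Suppose that a fractional assignment of flows to cores has port loads at most $D$, and that it uses only flow–core pairs taking time at most $D'\le D$. Then an integral assignment with port loads at most $D+2D'$ can be found in polynomial time.

**Theorem 5.** *In the non-splitting model under not-all-stop reconfiguration, there is a deterministic polynomial-time $(769+1536\kappa)$-competitive algorithm, with $\kappa$ as in Theorem 3.*

*Proof.* Keep (1) and (2). Replace (3)–(5) by the requirement that $y_{e,b,k}=0$ whenever $\delta+2^b\hat d_e/r^k>\theta$, together with

$$
\sum_{e\text{ at }p}\sum_b\big(\delta+2^b\hat d_e/r^k\big)\,y_{e,b,k}\le\lambda\theta\qquad\text{for all } p,k .
$$

Lemma 1 holds with $y$ indicating the offline core of each flow in an early block. The proof of Lemma 2 is unchanged, apart from the absence of $u$.

For each flow with $x_e>0$, normalize $(\bar y_{e,k})_k$ to sum to one, which at most doubles it. This is a fractional assignment for the sizes $x_e$ with $D=4\theta$ and $D'=\theta$. Rounding gives loads at most $6\theta$, and hence at most $12\theta$ for the sizes $2x_e$. The greedy rule turns this assignment into a timetable of length at most $24\theta$. We have a $24$-planner, and Lemma 4 applies. The running time is bounded as in Theorem 3. ∎

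The offline schedules in Theorems 1 and 2 split no flow, so both lower bounds apply to this variant.

#### 7) Deterministic Competitive Ratio (General Environments)

Consider jobs with unknown positive integer sizes, which are revealed at completion. The jobs form disjoint weighted groups of at most $g$ jobs, and each group arrives at its release time. We make three assumptions about the environment.

- **(A1)** No job can complete before a known time $\delta>0$. For every set $E$ of released jobs and every $\theta\ge\delta$, the scheduler knows a finite nonempty set $\mathcal X(E,\theta)\subseteq\mathbb Z_{\ge0}^E$ that does not depend on the sizes.
- **(A2)** For a known $\beta\ge1$, each $x\in\mathcal X(E,\theta)$ has a timetable of length at most $\beta\theta$ that completes every job with $d_e\le x_e$. Such timetables can be started whenever the system is idle and run consecutively.
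- **(A3)** For every offline schedule, some $x\in\mathcal X(E,\theta)$ has $x_e\ge d_e$ for all jobs of $E$ that the schedule completes by time $\theta$.

The natural choice for $\mathcal X(E,\theta)$ is the set of size vectors that could be finished in time $\theta$, where a zero entry omits the job. Its timetables make the corresponding reservations and abort any job that overruns. This choice gives $\beta=1$ for unrelated machines with known speeds and job or class setup times. It also gives $\beta=1$ for multi-hop circuit networks and for parallel jobs with known speed-up functions. In all these cases, aborted work may be lost entirely.

**Theorem 6.** *Under (A1)–(A3), there is a deterministic online algorithm, not necessarily polynomial-time, with ratio at most*

$$
1+480\beta+960\beta\min\{H_g,h\}
$$

*for total weighted group completion time. Here $h$ is the largest number of distinct sizes in a group. For ordinary total weighted completion time, the ratio is $O(\beta)$.*

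*Proof.* Redefine the class of a job as $\ell_e=d_e$. By Lemma 4, it suffices to construct a $15\beta$-planner. We follow the committee argument of [18], [19].

For $x\in\mathcal X=\mathcal X(E,\theta)$ and a block $v$, let $x(v)=\min_{e\in v}x_e$. For a tuple $S\in\mathcal X^{15}$, let $S(v)=\max_{x\in S}x(v)$. Consider the finite zero-sum game in which a challenger chooses $x$, the planner chooses $S$, and the challenger gains $\sum_v\mu_v\mathbf 1[x(v)>S(v)]$.

Against any distribution of $x$, the planner can draw $15$ independent samples from that same distribution. A specified one of $16$ independent, identically distributed values is strictly largest with probability at most $1/16$. By the minimax theorem, there is thus a distribution of $S$ with

$$
\sum_v\mu_v\Pr[x(v)>S(v)]\le\mu/16\qquad\text{for every } x\in\mathcal X. \tag{11}
$$

Let $\zeta_v$ be the smallest integer with $\Pr[S(v)\le\zeta_v]>1/4$. Then $\Pr[S(v)<\zeta_v]\le1/4$. By averaging, there is a tuple $S^\circ$ for which the blocks with $S^\circ(v)<\zeta_v$ weigh at most $\mu/4$.

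For any $x\in\mathcal X$, a block with $x(v)>\zeta_v$ contributes more than $\mu_v/4$ to (11). Such blocks weigh at most $\mu/4$. Consequently, the blocks with $x(v)>S^\circ(v)$ weigh at most $\mu/2$.

The planner sets $b_v=S^\circ(v)$ and runs the $15$ timetables of $S^\circ$. Property (P1) follows from (A2). For (P2), take the vector $x$ given by (A3). An early block has $x(v)\ge\ell_v$, so $\ell_v>b_v$ implies $x(v)>S^\circ(v)$. These blocks weigh at most $\mu/2$. ∎

The OCS model satisfies (A1)–(A3) with $\beta=1$. Theorem 1 therefore shows that the dependence on $g$ in Theorem 6 is optimal for deterministic algorithms. Its instances have $h\le L$, so the linear dependence on $h$ is optimal as well.

## V. Conclusions

For interruptible multi-core OCS networks with unknown flow sizes, the optimal deterministic competitive ratio for total weighted CCT is $\Theta(1+\log\min\{g,\eta\})$ in the worst case over networks. It is attained in polynomial time, which answers the question raised in [1] up to constant factors. The underlying election also extends the constant and logarithmic guarantees of proportional fairness to non-convex environments satisfying (A1)–(A3).

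Our constants are large and have not been optimized. We do not determine the ratio for many coflows on a fixed small number of cores, and a doubly logarithmic gap remains for randomized algorithms. Our guarantees also do not cover response times measured from each coflow's arrival.

## References

[1] X. Wang, H. Shen, H. Tian, and D. Wang, "Scheduling coflows in multi-core OCS networks with performance guarantee," arXiv:2604.08242, 2026.

[2] X. Wang, H. Shen, H. Tian, and Y. Tao, "An O(K)-approximation algorithm for scheduling coflows in K-core optical circuit switching networks," arXiv:2604.22146, 2026.

[3] C.-Y. Chen, "Constant-factor approximation for non-splitting coflow scheduling in heterogeneous parallel networks via iterative relaxation," arXiv:2610.39564, 2026.

[4] M. Chowdhury and I. Stoica, "Coflow: A networking abstraction for cluster applications," in *Proc. HotNets*, 2012.

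[5] M. Chowdhury and I. Stoica, "Efficient coflow scheduling without prior knowledge," in *Proc. SIGCOMM*, 2015.

[6] A. Bhimaraju, D. Nayak, and R. Vaze, "Non-clairvoyant scheduling of coflows," in *Proc. WiOpt*, 2020.

[7] A. Lindermayr, Z. Liu, and N. Megow, "Polytope scheduling with groups: Unified models and optimal guarantees," arXiv:2501.17682, 2025.

[8] S. Im, J. Kulkarni, and K. Munagala, "Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints," *J. ACM*, vol. 65, no. 1, 2018.

[9] S. Jäger, A. Lindermayr, and B. Zondervan, "Single-machine guarantees on unrelated machines and beyond: Proportional fairness for nonclairvoyant polytope scheduling," arXiv:2610.32545, 2026.

[10] L. Rohwedder and L. Schnaars, "3.415-approximation for coflow scheduling via iterated rounding," arXiv:2502.21197, 2025.

[11] X. S. Huang, X. S. Sun, and T. S. E. Ng, "Sunflow: Efficient optical circuit scheduling for coflows," in *Proc. CoNEXT*, 2016.

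[12] D. B. Shmoys, J. Wein, and D. P. Williamson, "Scheduling parallel machines on-line," *SIAM J. Comput.*, vol. 24, no. 6, 1995.

[13] Y. Kawase, K. Makino, V. L. Phan, and H. Sumita, "Scheduling on identical machines with setup time and unknown execution time," arXiv:2507.11311, 2025.

[14] S. Jäger, G. Sagnol, D. Schmidt genannt Waldschmidt, and P. Warode, "Competitive kill-and-restart and preemptive strategies for non-clairvoyant scheduling," arXiv:2211.02044, 2022.

[15] J. Robert and N. Schabanel, "Non-clairvoyant batch sets scheduling: Fairness is fair enough," arXiv:cs/0612088, 2006.

[16] Y. Azar, S. Leonardi, and N. Touitou, "Flow time scheduling with uncertain processing time," in *Proc. STOC*, 2021.

[17] E. Elkind, J. Lang, and A. Saffidine, "Condorcet winning sets," *Social Choice and Welfare*, vol. 44, no. 3, 2015.

[18] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang, "Group fairness in committee selection," *ACM Trans. Economics and Computation*, vol. 8, no. 4, 2020.

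[19] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," in *Proc. STOC*, 2020.

[20] M. Charikar, A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang, "Six candidates are often enough to win a voter majority," in *Proc. STOC*, 2025.

[21] L. A. Hall, A. S. Schulz, D. B. Shmoys, and J. Wein, "Scheduling to minimize average completion time: Off-line and on-line approximation algorithms," *Math. Oper. Res.*, vol. 22, no. 3, 1997.

[22] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Programming*, vol. 62, 1993.
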